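# The Eulerian replicator limit of the Moran process on long time scales: Sharp exponents and the role of the initial law in constant-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moran process with time step $\tau$, population size $N\sim\tau^{-\alpha}$, and selection weight $w\sim\tau^{\beta}$. Its law is known to follow the continuity equation of the replicator dynamics when $\alpha+\beta=1$ and $\alpha>1/2$, whatever the initial law. We ask what remains true when $\alpha+\beta<1$, so that the elapsed replicator time diverges.

We give the complete answer for constant-sum rock–paper–scissors games and initial laws on the open simplex, discretized with error $O(N^{-1/2})$. The description fails if $\alpha\le 1/2$. If $\alpha>1/2$, it holds for every initial law when $4\alpha+2\beta>3$. For the remaining exponents it holds exactly when the initial law is the sum of a stationary measure and a measure under which the orbital frequency has a Rajchman distribution.

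The same exponents govern the KAM tori of generic constant-sum games with a unique interior equilibrium. For every constant-sum game with an interior equilibrium and every initial density rounded to the lattice, the description holds in time average up to any multiple of $\log(Nw)$, provided $Nw\to\infty$.

## 1. Introduction

A deterministic model of a large population is useful for as long as it stays close to the random process that it summarizes. In evolutionary game theory, the basic deterministic model is the replicator dynamics. For strategies $u_1,\dots,u_M$ with proportions $\lambda$ and payoff matrix $A$, it reads
$$\dot\lambda_i=b_i(\lambda):=\lambda_i\big((A\lambda)_i-\lambda\cdot A\lambda\big).\tag{1.1}$$
If the initial proportions have law $\Lambda_0$, their law $\Lambda_s$ at time $s$ solves
$$\partial_s\Lambda_s+\operatorname{div}(b\Lambda_s)=0.\tag{1.2}$$

The random counterpart is the Moran process with $N$ agents. At each step one agent is drawn with probability proportional to its fitness, and a uniformly drawn agent copies its strategy. The fitness is $1-w+w\pi$, where $\pi$ is the agent's mean payoff against the others.

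Morandotti and Orlando [9] compare the two models at the level of laws. They run the process for $k$ steps of length $\tau_k=T/k$, with
$$N_k\sim\tau_k^{-\alpha},\qquad w_k\sim\tau_k^{\beta},\qquad \alpha,\beta>0.\tag{1.3}$$
They prove that the law $\Lambda^k_t$ of the proportions converges to the solution of (1.2) if $\alpha+\beta=1$ and $\alpha>1/2$. They stress that no regularity of the law is needed, and they set aside the case $\alpha+\beta<1$ as calling for another time scale.

In that case the $k$ steps amount to a diverging replicator time $S_k\sim T\tau_k^{\alpha+\beta-1}$, defined exactly in Section 3. One can still ask whether
$$\sup_{t\in[0,T]}\mathcal W_1\big(\Lambda^k_t,\Lambda_{tS_k/T}\big)\to0,\tag{E}$$
and whether regularity of $\Lambda_0$ now matters. The question is specific to the Eulerian point of view, because (1.2) may predict the law correctly after (1.1) has stopped predicting trajectories.

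Our main result, Theorem 6.2, answers it for all constant-sum rock–paper–scissors games. Let $\Lambda_0$ be carried by the open simplex, and let $\mathcal W_1(\Lambda_0^k,\Lambda_0)=O(N_k^{-1/2})$. Then:

- if $\alpha\le 1/2$, (E) fails;
- if $\alpha>1/2$ and $4\alpha+2\beta>3$, (E) holds;
- if $\alpha>1/2$ and $4\alpha+2\beta\le3$, (E) holds if and only if $\Lambda_0=\Lambda'+\Lambda''$, where $\Lambda'$ is stationary and the distribution of the orbital frequency under $\Lambda''$ has a Fourier transform that vanishes at infinity.

The two thresholds correspond to $S_k\ll N_kw_k$ and $S_k\ll(N_kw_k)^{1/3}$. Thus every density is predicted for times as long as $(Nw)^{1-\eta}$, whereas a point mass off the equilibrium is lost at time $(Nw)^{1/3}$. For Cantor-type laws the answer depends on arithmetic (Example 6.3).

Previous works concern other times or other observables. The extension of [9] to metric strategy spaces and diffusive limits in [2] keeps $S_k$ bounded. Gronwall estimates, as in [3], reach a small multiple of $\log(Nw)$, and it is observed in [5] that the replicator approximation cannot in general be uniform in time. For rock–paper–scissors, the slow diffusion of the conserved quantity was derived by averaging in [7] and established rigorously in [8]. Property (E) also requires the position along the orbit, which is the source of the second threshold and of the condition on $\Lambda_0$.

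We now describe the other results. Proposition 4.1 identifies the law of the process on families of invariant tori for all $\alpha>1/2$. It is the solution of (1.2), smoothed along each torus by an explicit Gaussian. Theorem 5.1 deduces a necessary and sufficient condition for (E). By Theorem 6.4, these tori have density one at the equilibrium for an open dense set of constant-sum games with a unique interior equilibrium.

Outside such tori we make no claim about polynomial times when $\alpha>1/2$. However, Theorem 5.2 passes the Gronwall time in every constant-sum game with an interior equilibrium, chaotic or not. For rounded initial densities and $N_kw_k\to\infty$, it gives the time-averaged form of (E) whenever $S_k=O(\log(N_kw_k))$.

Several ideas come from elsewhere. The exponent $1/3$ is that of shear dispersion in fluids [11]. The equidistribution caused by shear was studied by Thomine [14] and characterized through Rajchman measures by Boos and Saussol [4]. The deterministic step of Theorem 6.2 is a variant of their criterion. The spectral splitting in Theorem 5.2 is inspired by [6], and Lemma 6.1 uses Rothe's Laplace transform method [12].

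## 2. Notation and basic definitions

*Simplex and Wasserstein distance.* We write $\Delta\subset\mathbb R^M$ for the simplex of proportions and $\mathring\Delta$ for its relative interior. The 1-Wasserstein distance $\mathcal W_1$ metrizes weak convergence on the compact space $\mathcal P(\Delta)$ and is bounded by $\sqrt2$. The flow of (1.1) is $\Psi_s$, so that $\Lambda_s=(\Psi_s)_\#\Lambda_0$. A measure is *stationary* if it is invariant under $\Psi$. We set $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $a_k\sim b_k$ means $a_k/b_k\to1$.

*Rajchman measures.* A finite positive measure $\mu$ on $\mathbb R$ is *Rajchman* if $\int e^{is\omega}\,d\mu(\omega)\to0$ as $s\to+\infty$. In that case
$$\int g(\omega)e^{is\omega}\,d\mu(\omega)\to0\quad\text{as }|s|\to\infty,\qquad\text{for every }g\in L^1(\mu).\tag{2.1}$$
Indeed, this is clear for linear combinations of the functions $e^{ia\omega}$, and these are dense in $L^1(\mu)$.

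*Martingales.* We use the following central limit theorem [15, Corollary 3.1]. Consider an array of $\mathbb R^n$-valued martingale differences bounded by a deterministic $o(1)$. If the row sums of the conditional covariances converge in probability to a constant matrix, then the row sums converge in law to the centered Gaussian with that covariance.

*Constant-sum games.* Throughout the paper we assume
$$A=c\,\mathbf 1\mathbf 1^\top+B,\qquad B^\top=-B,\qquad Bp=0\ \text{ for some }p\in\mathring\Delta.\tag{2.2}$$
Then $b_i(\lambda)=\lambda_i(B\lambda)_i$. The function
$$G(\lambda)=\prod_i(\lambda_i/p_i)^{p_i}$$
is concave, vanishes exactly on $\partial\Delta$, and attains its maximum $1$ only at $p$. It is conserved, because $\mathrm DG\,b=G\,p\cdot B\lambda=0$.

We recall the Hamiltonian form of the dynamics [1]. Put $z_i=\log(\lambda_i/p_i)-\log(\lambda_M/p_M)$. Then $(z_1,\dots,z_{M-1})$ are global coordinates on $\mathring\Delta$, and
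$$H:=-\log G=\log\sum_jp_je^{z_j}-\sum_jp_jz_j .$$
This function is proper, has positive definite Hessian, and satisfies $\partial_{z_i}H=\lambda_i-p_i$. Hence
$$\dot z=J\nabla H(z),\qquad J_{ij}=(e_i-e_M)\cdot B(e_j-e_M).\tag{2.3}$$
In particular, the flow preserves the measure $\mathfrak m=dz=d\lambda/\prod_i\lambda_i$.

## 3. The discrete stochastic process

In this section we specialize the process of [9] to the games (2.2). We usually drop the index $k$ from the parameters, and we take $k$ large.

*Transition probabilities.* The states are the *lattice points* $\Delta\cap N^{-1}\mathbb Z^M$. The mean payoff of an agent with strategy $u_i$ is
$$\pi_i=\tfrac N{N-1}(A\lambda)_i-\tfrac1{N-1}a_{ii}=c+\tfrac N{N-1}(B\lambda)_i .$$
The mean fitness is therefore the constant $1-w+wc$. From the state $\lambda$, the pair $(i,j)$ is selected with probability
$$\lambda_i\lambda_j\big(1+N\delta(B\lambda)_i\big),\qquad \delta:=\frac{w}{(N-1)(1-w+wc)},\tag{3.1}$$
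and the state changes by $\xi=(e_i-e_j)/N$. We write $\lambda^h$ for the state after $h$ steps and $(\mathcal F_h)$ for the natural filtration. The process cannot leave $\partial\Delta$.

From (3.1),
$$\mathbb E\,\xi=\delta\, b(\lambda),\qquad \mathbb E\,\xi\xi^\top=N^{-2}\big(2\mathsf C(\lambda)+O(w)\big),\qquad \mathsf C(\lambda):=\operatorname{diag}(\lambda)-\lambda\lambda^\top .\tag{3.2}$$
Consequently, uniformly on compact subsets of the domain of a smooth function $F$,
$$\mathbb E\big[F(\lambda^{h+1})-F(\lambda^h)\mid\mathcal F_h\big]=\delta\,(\mathrm DF\,b)(\lambda^h)+O(N^{-2}).\tag{3.3}$$

*Time.* By (3.2), one step lasts exactly $\delta$ in replicator time. We set $S_k=k\delta_k$ and $\varepsilon_k=1/(N_k^2\delta_k)\sim1/(N_kw_k)$. Under (1.3),
$$\varepsilon_kS_k=\frac k{N_k^2}\sim T\tau_k^{2\alpha-1},\qquad \varepsilon_kS_k^3\sim T^3\tau_k^{4\alpha+2\beta-3}.\tag{3.4}$$

*Distribution of proportions.* As in [9], $\Lambda^k_t$ is the law at time $t$ of the piecewise affine interpolation of the points $(h\tau_k,\lambda^h)$. Within one step, the two laws in (E) move by $O(1/N+\delta)$. By compactness, (E) is therefore equivalent to
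$$\mathbb E\,\psi(\lambda^{h_k})-\int\psi\,d\Lambda_{h_k\delta_k}\to0\qquad\text{for all }\psi\in C(\Delta)\text{ and all }h_k\le k.\tag{3.5}$$

*Initial conditions.* We assume
$$\Lambda_0(\mathring\Delta)=1,\qquad \mathcal W_1(\Lambda^k_0,\Lambda_0)=O(N_k^{-1/2}).\tag{3.6}$$
The second condition holds if a point $x$ with law $\Lambda_0$ is rounded to the lattice. It also holds if the agents draw their strategies independently from $x$.

We first settle the role of the threshold $\alpha=1/2$.

**Proposition 3.1.** *Assume (1.3) and (2.2).*

1. *If $\alpha>1/2$, then $\max_{h\le k}|G(\lambda^h)-G(\lambda^0)|\to0$ in probability, uniformly over starting points in a compact subset of $\mathring\Delta$.*
2. *If $\alpha\le1/2$ and (3.6) holds, then (E) fails.*

*Proof.* (1) Fix $\eta>0$ smaller than the minimum of $G$ on the compact set. Stop the process when $G$ has changed by $\eta$. By (3.3), the stopped sequence $G(\lambda^h)$ is a martingale with increments $O(1/N)$, plus a total drift $O(k/N^2)$. Since $k/N^2\to0$, Doob's inequality gives the claim.

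(2) In $\mathring\Delta$, for every nonzero tangent vector $v$,
$$\mathrm D^2G[v,v]=-G\Big(\sum_ip_i\frac{v_i^2}{\lambda_i^2}-\Big(\sum_ip_i\frac{v_i}{\lambda_i}\Big)^2\Big)<0 .$$
We combine this with concavity, $\mathrm DG\,b=0$, and (3.2). For each $a>0$ we obtain $c_a>0$ such that, for large $k$,
$$\mathbb E[G(\lambda^{h+1})\mid\mathcal F_h]\le G(\lambda^h)-c_aN^{-2}\mathbf 1_{\{G(\lambda^h)\ge a\}} .$$

Let $g=\int G\,d\Lambda_0>0$. If (E) held, then $\mathbb E\,G(\lambda^h)\to g$ uniformly in $h\le k$. Since $G\le1$, we would have $\mathbb P(G(\lambda^h)\ge g/2)\ge g/4$ for large $k$. Summing over $h$ gives
$$\mathbb E\,G(\lambda^0)-\mathbb E\,G(\lambda^k)\ge \tfrac14c_{g/2}\,g\,k/N^2 .$$
The left-hand side tends to zero. By (3.4), the right-hand side does not. ∎

## 4. Eulerian specification on invariant tori

In this section $M=2n+1$. We compute the law of the process when it starts on a quasi-periodic orbit.

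*Regular sets.* A *chart* is a $C^\infty$ diffeomorphism $(\omega,\theta)\colon U\to V\times\mathbb T^n$, with $U\subset\mathring\Delta$ and $V\subset\mathbb R^n$ open. The torus $\{\omega=\bar\omega\}$ is *regular* if:

- $m\cdot\bar\omega\ne0$ for every $m\in\mathbb Z^n\setminus\{0\}$;
- the functions $\mathrm D\omega\,b$ and $\mathrm D\theta\,b-\omega$ vanish on it, together with all their derivatives.

On a regular torus the flow is $\theta\mapsto\theta+s\bar\omega$. A *regular set* $Q$ is the union of the regular tori of countably many charts. It is a Borel set. Each regular torus is the closure of any of its orbits, so two of them coincide or are disjoint. We assign each torus to the first chart in which it is regular.

*Smoothing along the tori.* The matrix $\Gamma=\mathrm D\omega\,\mathsf C\,\mathrm D\omega^\top$ is positive definite, because $\mathsf C$ is positive definite on the tangent space of $\Delta$. Let $\Sigma(\omega)$ be its average over $\theta$. For $x\in Q$ and $r\in[0,\infty]$, we define
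$$\mathcal K_r\psi(x)=\mathbb E\,\psi\big(\omega(x),\theta(x)+\zeta_r\big).$$
Here $\zeta_r$ is a centered Gaussian with covariance $\frac23r\,\Sigma(\omega(x))$, taken modulo $2\pi$, and $\zeta_\infty$ is uniform on $\mathbb T^n$. We also set $\mathcal K_r\psi(p)=\psi(p)$.

These Markov kernels satisfy $\mathcal K_0=\mathrm{id}$ and $\mathcal K_r\mathcal K_{r'}=\mathcal K_{r+r'}$. For continuous $\psi$, we have $\mathcal K_r\psi\to\mathcal K_\infty\psi$ pointwise as $r\to\infty$.

**Proposition 4.1.** *Assume (1.3), (2.2), (3.6), and $\alpha>1/2$. Let $Q$ be a regular set with $\Lambda_0(Q\cup\{p\})=1$. Let $h_k\le k$ and $s_k=h_k\delta_k$. Along any subsequence on which $\varepsilon_ks_k^3\to r\in[0,\infty]$,*
$$\mathbb E\,\psi(\lambda^{h_k})-\int\mathcal K_r\psi\,d\Lambda_{s_k}\to0\qquad\text{for every }\psi\in C(\Delta).$$

The proof rests on an estimate near one torus. Fix $0<\kappa<\min\{\alpha-\frac12,\frac{2\alpha}5\}$ and put $\rho_k=\tau_k^\kappa$. Then $\sqrt k/N=o(\rho)$ and $N^{-2/5}=o(\rho)$.

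**Lemma 4.2.** *Assume (1.3), (2.2), and $\alpha>1/2$. Let $\{\omega=\bar\omega\}$ be a regular torus. Start the process at lattice points $y_k\in U$ with $|\omega(y_k)-\bar\omega|\le\rho_k$. Then, with probability tending to one, it stays in $U$ for $k$ steps. Moreover:*

1. *$\rho_k^{-1}\max_{h\le k}|\omega(\lambda^h)-\omega(y_k)|\to0$ in probability;*
2. *if $h_k\le k$, $s_k=h_k\delta_k$, and $\varepsilon_ks_k^3\to r<\infty$, then $\theta(\lambda^{h_k})-\theta(y_k)-s_k\omega(y_k)$ converges in law to the variable $\zeta_r$ of this torus.*

*Proof.* Let $\sigma$ be the first step at which the process leaves the tube $\{|\omega-\bar\omega|\le2\rho\}$. In this tube, regularity gives
$$|\mathrm D\omega\,b|+|\mathrm D\theta\,b-\omega|=O(\rho^d)\quad\text{for every }d.$$
In particular, this quantity is $O(N^{-2})$.

Up to step $\sigma$ the process stays in a fixed compact subset of $U$. Write $\omega_h=\omega(\lambda^h)$, and let $\theta_h\in\mathbb R^n$ be a lift of $\theta(\lambda^h)$ with increments $O(1/N)$. By (3.3), for $h\le\sigma$,
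$$\omega_h=\omega_0+X_h+O(h/N^2),\qquad \theta_h=\theta_0+\delta\sum_{l<h}\omega_l+Y_h+O(h/N^2).\tag{4.1}$$
Here $X$ and $Y$ are martingales stopped at $\sigma$, with increments $O(1/N)$. Doob's inequality gives
$$\mathbb E\max_{h\le k}\big(|X_h|^2+|Y_h|^2\big)=O(k/N^2)=o(\rho^2).$$
Leaving the tube requires $\omega$ to change by at least $\rho$. Hence $\mathbb P(\sigma>k)\to1$, and (1) follows.

For (2), write $h=h_k$ and $s=s_k$. We insert the first formula of (4.1) in the second. On $\{\sigma>k\}$ this gives
$$\theta_h-\theta_0-s\omega_0=Z+Y_h+O(\varepsilon s+\varepsilon s^2),\qquad Z=\sum_{l=1}^h\delta(h-l)(X_l-X_{l-1}).$$
We have $Y_h\to0$ in probability, $\varepsilon s\to0$, and $\varepsilon s^2=\sqrt{(\varepsilon s)(\varepsilon s^3)}\to0$. It remains to study $Z$. By (3.2), the sum of its conditional covariances is
$$\varepsilon s^3\cdot\frac1h\sum_{l=1}^h\Big(1-\frac lh\Big)^2\big(2\Gamma(\lambda^{l-1})+o(1)\big)\mathbf 1_{\{l\le\sigma\}} .\tag{4.2}$$
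If $r=0$, then $Z\to0$ in $L^2$ and we are done.

Let $r>0$. Then $s\to\infty$, since $\varepsilon s\to0$. Also $s=O(\varepsilon^{-1/3})=O(N^{1/3})$, so the summands of $Z$ are $O(s/N)=o(1)$. By the central limit theorem, it suffices to show that (4.2) tends to $\frac23r\Sigma(\bar\omega)$ in probability.

By (1), we may replace $\Gamma(\lambda^{l-1})$ by $\Gamma(\bar\omega,\theta_{l-1})$. We then approximate $\Gamma(\bar\omega,\cdot)$ uniformly by trigonometric polynomials. The constant mode gives the desired limit, so we only need to prove that, for $m\ne0$,
$$I_m:=\frac1h\sum_{l=1}^h\Big(1-\frac lh\Big)^2e^{im\cdot\theta_{l-1}}\to0\quad\text{in probability}.$$

Let $q=\lfloor\pi/(\delta|m\cdot\bar\omega|)\rfloor$, so that $q/h\to0$. By (4.1) and the maximal bounds, $m\cdot(\theta_{l+q}-\theta_l)\to\pm\pi$ in probability, uniformly in $l\le h-q$. Shifting the summation index by $q$ thus turns $I_m$ into $-I_m+o(1)$. The shift changes $I_m$ by only $O(q/h)$. Hence $I_m\to0$. ∎

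*Proof of Proposition 4.1.* Fix $x\in Q\cup\{p\}$ and lattice points $x_k$ with $|x_k-x|\le N^{-2/5}$. We claim that
$$\mathbb E_{x_k}\psi(\lambda^{h_k})-\mathcal K_r\psi(\Psi_{s_k}x)\to0.\tag{4.3}$$
For $x=p$, this follows from Proposition 3.1(1), since $G=1$ only at $p$.

Let $x\in Q$ and $\bar\omega=\omega(x)$. By Lemma 4.2(1), $\max_{h\le k}|\omega(\lambda^h)-\bar\omega|=o(\rho)$ in probability. If $r<\infty$, then $s_k=O(N^{1/3})$, so $s_k|\omega(x_k)-\bar\omega|\to0$. Lemma 4.2(2) now gives (4.3).

Suppose that $r=\infty$. Fix $R>0$ and let $q_k=\lfloor(R/\varepsilon)^{1/3}/\delta\rfloor$. Since $\varepsilon\delta^3\to0$, we have $\varepsilon(q_k\delta)^3\to R$, and $q_k\le h_k$ for large $k$. Lemma 4.2(2) applies to every admissible sequence of starting points. Therefore
$$\big|\mathbb E_y\big[\mathbf 1_U(\lambda^{q_k})\,e^{im\cdot\theta(\lambda^{q_k})}\big]\big|\to e^{-\frac R3m\cdot\Sigma(\bar\omega)m},$$
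uniformly over lattice points $y\in U$ with $|\omega(y)-\bar\omega|\le\rho$.

At step $h_k-q_k$ the process is at such a point with probability tending to one. By the Markov property, the same exponential bounds the upper limit of the modulus of the $m$-th Fourier coefficient of $\theta(\lambda^{h_k})$. Letting $R\to\infty$, we see that $\theta(\lambda^{h_k})$ is asymptotically uniform. This proves (4.3).

Finally, by (3.6) we can couple $\lambda^0$ with a point $x$ of law $\Lambda_0$ so that
$$\mathbb P(|\lambda^0-x|>N^{-2/5})=O(N^{-1/10}).$$
For each $x$, the convergence (4.3) is uniform in the choice of $x_k$, because that choice was arbitrary. Dominated convergence concludes the proof. ∎

## 5. Long-time large population limit

We can now decide when (E) holds on a regular set.

**Theorem 5.1.** *Assume (1.3), (2.2), (3.6), and $\alpha>1/2$. Let $M$ be odd, let $Q$ be a regular set, and let $\Lambda_0(Q\cup\{p\})=1$.*

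1. *If $4\alpha+2\beta>3$, then (E) holds.*
2. *If $4\alpha+2\beta\le3$, then (E) holds if and only if $\Lambda_s$ converges as $s\to+\infty$.*

*In particular, (E) holds whenever $\Lambda_0$ is absolutely continuous. For a Dirac mass in $Q$, it holds if and only if $4\alpha+2\beta>3$.*

*Proof.* In case (1), formula (3.4) forces $r=0$ in Proposition 4.1. This gives (3.5).

For case (2), define $\Lambda_\infty$ by $\int\psi\,d\Lambda_\infty=\int\mathcal K_\infty\psi\,d\Lambda_0$. This measure is uniform on each torus, hence invariant under every $\mathcal K_r$. By Weyl's equidistribution theorem, the Cesàro means of $\Lambda_s$ converge to $\Lambda_\infty$. So if $\Lambda_s$ converges, its limit is $\Lambda_\infty$.

We need a continuity property. If $\Lambda_{s_j}\to\Xi$ and $\psi\in C(\Delta)$, then
$$\Xi(Q\cup\{p\})=1\qquad\text{and}\qquad\int\mathcal K_r\psi\,d\Lambda_{s_j}\to\int\mathcal K_r\psi\,d\Xi.\tag{5.1}$$
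To see this, fix $\eta>0$. By inner regularity, there is a set $F$ with $\Lambda_0(F)>1-\eta$ that consists of $p$ and finitely many disjoint compact unions of tori, each union assigned to one chart. The set $F$ is compact and invariant, so every $\Lambda_s$, and hence $\Xi$, gives it mass at least $1-\eta$. The function $\mathcal K_r\psi$ is continuous on $F$. Extending it by Tietze's theorem with the same bound, and letting $\eta\to0$, proves (5.1).

Suppose that $\Lambda_s\to\Lambda_\infty$. It suffices to check (3.5) along subsequences on which $\varepsilon_ks_k^3\to r$. The case $r=0$ is Proposition 4.1. If $r>0$, then $s_k\to\infty$. By Proposition 4.1 and (5.1), both terms in (3.5) then tend to $\int\psi\,d\Lambda_\infty$.

Conversely, suppose that (E) holds, and let $\Lambda_{s_j}\to\Xi$ with $s_j\to\infty$. Here $\alpha+\beta\le\frac32-\alpha<1$, so $S_k\to\infty$ and $S_{k+1}/S_k\to1$. Let $k_j$ be the first index with $S_{k_j}\ge s_j$. Then $S_{k_j}/s_j\to1$, and (3.4) gives
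$$\varepsilon_{k_j}s_j^3\to r\in\{T^3,\infty\}.$$

We apply (3.5), Proposition 4.1, and (5.1) at step $\lfloor s_j/\delta_{k_j}\rfloor$. They yield $\int\mathcal K_r\psi\,d\Xi=\int\psi\,d\Xi$ for every $\psi\in C(\Delta)$. Thus $\Xi$ is invariant under $\mathcal K_r$, and by iteration under $\mathcal K_\infty$. Since $\mathcal K_\infty\psi$ is constant along orbits,
$$\int\psi\,d\Xi=\int\mathcal K_\infty\psi\,d\Xi=\lim_j\int\mathcal K_\infty\psi\,d\Lambda_{s_j}=\int\psi\,d\Lambda_\infty .$$
Hence $\Lambda_s\to\Lambda_\infty$.

If $\Lambda_0$ is absolutely continuous, its part assigned to a given chart has a density $f\in L^1(V\times\mathbb T^n)$. For $m\neq0$ and $g\in C_c(V)$, the Riemann–Lebesgue lemma gives
$$\int f(\omega,\theta)\,g(\omega)\,e^{im\cdot(\theta+s\omega)}\,d\omega\,d\theta\to0.$$
So $\Lambda_s$ converges. A Dirac mass in $Q$ moves densely on its torus and does not converge. ∎

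The next result needs no invariant tori and allows any $M$. It also does not assume the power laws (1.3).

**Theorem 5.2.** *Assume (2.2). Let $w_k\to0$, $N_kw_k\to\infty$, and $S_k=O(\log(N_kw_k))$. Let $\Lambda_0$ be absolutely continuous, and let $\Lambda_0^k$ be its image under rounding to the nearest lattice point. Then*
$$\int_0^T\mathcal W_1\big(\Lambda^k_t,\Lambda_{tS_k/T}\big)\,dt\to0 .$$

*Proof. Step 1: a discrete Liouville property.* Let $\mathcal X$ be the set of interior lattice points. For $y\in\mathcal X$, let $C_y$ be the set of points rounded to $y$. These cells are translates of each other, relatively compact in $\mathring\Delta$, with a common volume $v$. Set $\mathfrak m_k(y)=v/\prod_ly_l$, and let $P$ be the transition matrix restricted to $\mathcal X$.

Suppose that $y$ and $y'=y-(e_i-e_j)/N$ belong to $\mathcal X$. Then $\mathfrak m_k(y')y_i'y_j'=\mathfrak m_k(y)y_iy_j$ and $(By')_i=(By)_i+B_{ij}/N$. By (3.1) and skew-symmetry,
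$$\sum_{y'\in\mathcal X}\mathfrak m_k(y')P(y',y)\le\mathfrak m_k(y)\sum_{i,j}y_iy_j\big(1+N\delta(By)_i+\delta B_{ij}\big)=\mathfrak m_k(y).$$
By Jensen's inequality, $P$ is a contraction of $\ell^2(\mathfrak m_k)$.

We embed $\ell^2(\mathfrak m_k)$ isometrically in $L^2(\mathfrak m)$ by
$$\iota f=\sum_{y\in\mathcal X}f(y)\big(\mathfrak m_k(y)/\mathfrak m(C_y)\big)^{1/2}\mathbf 1_{C_y},$$
and we set $\mathsf P=\iota P\iota^*$. The weights in $\iota$ tend to $1$ locally uniformly. Hence $\iota(\psi|_{\mathcal X})\to\psi$ for $\psi\in C_c(\mathring\Delta)$, and
$$\sup_h\|\mathsf P^h\psi-\iota P^h\psi\|\to0,\qquad\text{where }P^h\psi(y)=\mathbb E_y\psi(\lambda^h).\tag{5.2}$$

*Step 2: the Gronwall time.* Let $\mathsf U_sf=f\circ\Psi_s$. This is a unitary group on $L^2(\mathfrak m)$. Let $L\ge1$ be a Lipschitz constant of $b$, and put $\ell_k=\frac1{8L}\log(1/\varepsilon_k)$.

The martingale part of $\lambda^h$ has second moment at most $2h/N^2=2\varepsilon s$, where $s=h\delta$. Moreover $1/N$ and $\delta$ are $O(\varepsilon)$. For $x\in C_y$ and $s\le\ell_k$, Gronwall's lemma gives
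$$\mathbb E_y|\lambda^h-\Psi_sx|\le C\sqrt\varepsilon\,(1+s)e^{Ls}\le C\varepsilon^{1/4}.$$

For $\psi\in C_c(\mathring\Delta)$, all the functions $\mathsf U_s\psi$ are supported in one compact set $F=\{G\ge a\}$. The last estimate and (5.2) give $\mathsf P^h\psi-\mathsf U_{h\delta}\psi\to0$ in $L^2(F,\mathfrak m)$, uniformly for $h\delta\le\ell_k$. Since $\|\mathsf P^h\psi\|\le\|\psi\|=\|\mathsf U_{h\delta}\psi\|$, the norm of $\mathsf P^h\psi$ outside $F$ also tends to zero. By density,
$$\max_{h\delta\le\ell_k}\|\mathsf P^hf-\mathsf U_{h\delta}f\|\to0\qquad\text{for every }f\in L^2(\mathfrak m).\tag{5.3}$$

*Step 3: beyond the Gronwall time.* We claim that
$$\frac1k\sum_{h<k}\big|\langle\mathsf P^hf-\mathsf U_{h\delta}f,g\rangle\big|\to0\qquad\text{for all }f,g\in L^2(\mathfrak m).\tag{5.4}$$
If $S_k$ is bounded, this follows from (5.3). Passing to subsequences, we may therefore assume $S_k\to\infty$. The functions $f$ that satisfy (5.4) for all $g$ form a closed subspace. It suffices to treat the eigenfunctions of $\mathsf U$ and their orthogonal complement.

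Let $\mathsf U_sf=e^{i\gamma s}f$. Because $\mathsf P$ is a contraction, the error $\|\mathsf P^hf-e^{i\gamma h\delta}f\|$ is subadditive in $h$. Since $S_k=O(\ell_k)$, every $h\le k$ is a sum of boundedly many integers to which (5.3) applies. This proves (5.4) for $f$.

Now let $f$ be orthogonal to all eigenfunctions. We have
$$\frac1k\sum_{h<k}|\langle\mathsf P^hf,g\rangle|^2\le\|g\|^2\,\Big\|\frac1k\sum_{h<k}\mathsf P^hf\otimes\overline{\mathsf P^hf}\Big\| .$$
Fix $a>0$ and cut the last sum into blocks of $\lfloor a/\delta\rfloor=o(k)$ terms. Each complete block is the image of the first one under a contraction. By (5.3), the upper limit of the last norm is therefore at most
$$\Big\|\frac1a\int_0^a\mathsf U_sf\otimes\overline{\mathsf U_sf}\,ds\Big\|=\Big(\frac1{a^2}\int_0^a\!\!\int_0^a|\langle\mathsf U_{s-s'}f,f\rangle|^2\,ds\,ds'\Big)^{1/2}.$$
The spectral measure of $f$ has no atoms, so this tends to zero as $a\to\infty$ by Wiener's lemma. The same argument applies with $\mathsf U_\delta$ in place of $\mathsf P$, and (5.4) follows.

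*Step 4: conclusion.* Rounding and both evolutions are contractions in total variation. We may thus assume that $g=d\Lambda_0/d\mathfrak m$ belongs to $C_c(\mathring\Delta)$. For $\psi\in C_c(\mathring\Delta)$, formula (5.2) gives $\mathbb E\,\psi(\lambda^h)=\langle\mathsf P^h\psi,g\rangle+o(1)$, uniformly in $h$. By (5.4),
$$\frac1k\sum_{h<k}\Big|\mathbb E\,\psi(\lambda^h)-\int\psi\,d\Lambda_{h\delta}\Big|\to0.$$

All the measures $\Lambda_s$ are carried by one compact subset of $\mathring\Delta$. Applying the last formula to a cut-off equal to $1$ on that set, we extend it to every $\psi\in C(\Delta)$. The 1-Lipschitz functions vanishing at $p$ form a compact subset of $C(\Delta)$, so Kantorovich duality concludes the proof. ∎

## 6. Replicator dynamics

It remains to find regular sets and to make the criterion of Theorem 5.1 explicit.

*Three strategies.* For $M=3$ and $B\ne0$, the games (2.2) are exactly the constant-sum rock–paper–scissors games. By (2.3), each level set $\{H=v\}$ with $v>0$ is a periodic orbit. Let $\Pi(v)$ be its period.

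**Lemma 6.1.** *For every such game, $\Pi$ extends to a positive $C^1$ function on $[0,\infty)$ with $\Pi'>0$.*

*Proof.* The coarea formula and Dirichlet's integral give, for $u>0$,
$$|J_{12}|\int_0^\infty e^{-uv}\Pi(v)\,dv=\int e^{-uH}\,d\mathfrak m=\frac{\prod_i\mathit\Gamma(up_i)\,p_i^{-up_i}}{\mathit\Gamma(u)},$$
where $\mathit\Gamma$ is Euler's function. Binet's formula states that
$$\log\mathit\Gamma(u)=\big(u-\tfrac12\big)\log u-u+\tfrac12\log2\pi+\int_0^\infty e^{-uv}\frac{\varphi(v)}v\,dv,\qquad\varphi(v)=\tfrac12\coth\tfrac v2-\tfrac1v .$$
Substituting, and setting $\Pi_0=2\pi/(|J_{12}|\sqrt{p_1p_2p_3})$, we find
$$\int_0^\infty e^{-uv}\Pi(v)\,dv=\frac{\Pi_0}u\exp\Big(\int_0^\infty e^{-uv}g(v)\,dv\Big),\qquad g(v)=\frac{\sum_i\varphi(v/p_i)-\varphi(v)}v .$$

The function $\varphi$ is positive, bounded, and increasing, and $\varphi(v)/v\to1/12$ as $v\to0$. Hence $g$ is bounded, continuous, and positive on $[0,\infty)$. By uniqueness of Laplace transforms,
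$$\Pi(v)=\Pi_0\Big(1+\sum_{l\ge1}\frac1{l!}\int_0^vg^{*l}\Big),$$
where $g^{*l}$ is the $l$-fold convolution. The bound $g^{*l}(v)\le\|g\|_\infty^lv^{l-1}/(l-1)!$ allows termwise differentiation. Thus $\Pi'\ge\Pi_0\,g>0$. ∎

Let $\omega=2\pi/\Pi(H)$ be the orbital frequency. The ray $\{z_1>0,\ z_2=0\}$ is transversal to the flow, by strict convexity of $H$. Let $\theta$ be $\omega$ times the time elapsed since crossing this ray. By Lemma 6.1, $(\omega,\theta)$ is a chart on $\mathring\Delta\setminus\{p\}$. In this chart $\dot\omega=0$ and $\dot\theta=\omega$, so all its circles are regular.

We are ready to prove the main result.

**Theorem 6.2.** *Let $M=3$ and $B\neq0$, and assume (1.3), (2.2), and (3.6).*

1. *If $\alpha\le1/2$, then (E) fails.*
2. *If $\alpha>1/2$ and $4\alpha+2\beta>3$, then (E) holds.*
3. *If $\alpha>1/2$ and $4\alpha+2\beta\le3$, then (E) holds if and only if $\Lambda_0=\Lambda'+\Lambda''$ for nonnegative measures such that $\Lambda'$ is stationary, $\Lambda''(\{p\})=0$, and $\omega_\#\Lambda''$ is Rajchman.*

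*Proof.* By Proposition 3.1 and Theorem 5.1, we only need to show that $\Lambda_s$ converges if and only if such a decomposition exists.

Let $\mu$ be the image under $\omega$ of the restriction of $\Lambda_0$ to $\mathring\Delta\setminus\{p\}$. Let $c_m(\omega)$ be the conditional mean of $e^{im\theta}$ given $\omega$. The only possible limit of $\Lambda_s$ is $\Lambda_\infty$. Testing with the functions $g(\omega)e^{im\theta}$, we see that convergence is equivalent to
$$\int g\,c_m\,e^{ims\omega}\,d\mu\to0\quad\text{as }s\to+\infty,\qquad\text{for all }m\ge1\text{ and }g\in C_c(V).\tag{6.1}$$

If the decomposition exists, then (2.1) gives (6.1) for $\Lambda''$. Since $\Lambda'$ does not move, $\Lambda_s$ converges.

Conversely, assume (6.1). By density, it holds for every $g\in L^1(|c_m|\mu)$. Let $E_m$ be the set where $c_m\ne0$ and $c_1=\dots=c_{m-1}=0$. Taking $g=\mathbf 1_{E_m}/c_m$ shows that $\mu|_{E_m}$ is Rajchman. The masses of these measures are summable, so $\mu|_E$ is Rajchman for $E=\bigcup_mE_m$.

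Let $\Lambda''$ be the restriction of $\Lambda_0$ to $\{\omega\in E\}$. Outside $E$, all the coefficients $c_m$ with $m\neq0$ vanish, so the conditional laws of $\theta$ are uniform. Hence $\Lambda'=\Lambda_0-\Lambda''$ is stationary. ∎

**Example 6.3.** Fix $\vartheta>2$. Let $\Lambda_0$ be carried by the arc $\{\theta=0\}$, with $\omega$ distributed as a nonconstant affine image of $\sum_{l\ge1}\pm\vartheta^{-l}$, where the signs are fair and independent. Stationary measures give no mass to this arc, so $\Lambda'=0$ in any decomposition.

By the Erdős–Salem theorem [13], the law of this series is Rajchman if and only if $\vartheta$ is not a Pisot number. In regime (3), therefore, (E) fails for $\vartheta=3$ and holds for $\vartheta=7/2$, although the second law has the smaller dimension.

*More strategies.* Let $\mathcal G_M$ be the set of skew-symmetric matrices whose kernel is spanned by a point of $\mathring\Delta$. These give the games (2.2) with a unique interior equilibrium. They exist only for odd $M$.

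**Theorem 6.4.** *Let $M=2n+1\ge5$. For every $B$ in an open dense subset of $\mathcal G_M$, there is a regular set $Q$ with Lebesgue density one at $p$. For some $B$ in this subset, $Q$ can be taken of full measure in $\Delta$.*

*For these games, assume (1.3), (3.6), and $\alpha>1/2$. Then every absolutely continuous $\Lambda_0$ satisfies*
$$\limsup_{k\to\infty}\ \sup_{t\in[0,T]}\mathcal W_1\big(\Lambda_t^k,\Lambda_{tS_k/T}\big)\le\sqrt2\,\Lambda_0(\Delta\setminus Q).\tag{6.2}$$

We use Pöschel's smooth version of the KAM theorem [10], in its form for elliptic equilibria. Let an analytic Hamiltonian have an elliptic equilibrium with frequencies $\nu$ such that $m\cdot\nu\ne0$ for $0<|m|_1\le4$. Let $\nu\cdot I+\frac12I\cdot\Theta I$ be its Birkhoff normal form of order four, and assume $\det\Theta\ne0$. We call such an equilibrium *nondegenerate*.

The theorem provides countably many smooth charts, each with a measurable set $E$ of Diophantine vectors, such that $\dot\omega=0$ and $\dot\theta=\omega$ on $\{\omega\in E\}$. The union of these sets has density one at the equilibrium.

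*Proof. Step 1: nondegeneracy gives a regular set.* A smooth function vanishes to infinite order at every density point of its zero set. Otherwise its first nonzero Taylor term would keep it from vanishing in an open cone near that point. Hence the torus $\{\omega=\bar\omega\}$ is regular for every density point $\bar\omega\in E$. By Lebesgue's density theorem, we lose only a null set.

*Step 2: a nondegenerate game.* Let $R\in\mathcal G_3$ have equilibrium $q$, and let $B'\in\mathcal G_{M-2}$ have equilibrium $p'$ and flow $\Psi'$. Replace the third strategy of $R$ by $M-2$ strategies. These interact with the first two as the third one did, and play $B'$ among themselves. The resulting matrix $B$ annihilates $(q_1,q_2,q_3p')$. Writing $\lambda=(x_1,x_2,x_3y)$, the dynamics is
$$\dot x_i=x_i(Rx)_i,\qquad\dot y_l=x_3\,y_l(B'y)_l .$$

By (2.3) for $R$, we have $x_3-q_3=\frac d{ds}\chi(x)$, where $\chi=-(1,1)\cdot J^{-1}z$ is built from the matrix and coordinates of $R$. The analytic change of variables
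$$(x,y)\mapsto\big(x,\Psi'_{-\chi(x)}y\big)$$
therefore replaces the factor $x_3$ by the constant $q_3$.

By induction, we obtain a game whose flow on $\mathring\Delta$ is analytically conjugate to a product of $n$ rock–paper–scissors flows. Its linearization is invertible, so $B\in\mathcal G_M$. The product of the charts constructed after Lemma 6.1 has a regular set of full measure.

By scaling the factors, we make their frequencies at equilibrium rationally independent. The matrix $\Theta$ then consists of the resonant cubic coefficients in the Poincaré–Dulac normal form of the vector field. A conjugacy changes these only by positive rescalings of the columns. For the product flow the matrix is diagonal, and its diagonal entries are nonzero because $\Pi'(0)>0$. Thus the equilibrium is nondegenerate.

*Step 3: genericity.* Nondegeneracy is an open condition, so it remains to prove density. A game in $\mathcal G_M$ is determined by $p$ and by an arbitrary invertible skew-symmetric matrix $J$. Let $J_0$ be the standard block-diagonal symplectic matrix. The normal form of skew-symmetric matrices gives $J=LJ_0L^\top$, with
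$$L=\big(\mathrm D^2H(0)\big)^{-1/2}\,\mathsf O\,\operatorname{diag}(\nu_1,\nu_1,\dots,\nu_n,\nu_n)^{1/2},\qquad \mathsf O\in\mathrm O(2n),\quad\nu\in(0,\infty)^n .$$
Thus $(p,\mathsf O,\nu)\mapsto B$ is a continuous surjection onto $\mathcal G_M$.

The coordinates $L^{-1}z$ are canonical and diagonalize the quadratic part of $H$, with frequencies $\nu$. In these coordinates, the Taylor coefficients of $H$ are analytic in $(p,\mathsf O,\nu)$. The entries of $\Theta$ are polynomials in these coefficients and in the quantities $1/(m\cdot\nu)$, $0<|m|_1\le3$. For large $d$, the function
$$\det\Theta\prod_{0<|m|_1\le4}(m\cdot\nu)^d$$
therefore extends analytically to the whole parameter space. It is nonzero exactly at the nondegenerate games.

The parameter space has two connected components, distinguished by the sign of the Pfaffian of $J$. Exchanging $u_1$ and $u_2$ reverses this sign and preserves nondegeneracy. By Step 2, the function vanishes identically on neither component. Hence it is nonzero on a dense set.

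*Step 4: the estimate.* We may assume $\Lambda_0(Q)>0$. Couple $\lambda^0$ optimally with a point $x$ of law $\Lambda_0$. Conditionally on $x\in Q$, the two initial laws still satisfy (3.6), so Theorem 5.1 gives (E) for them. The complementary event contributes at most $\sqrt2\,\Lambda_0(\Delta\setminus Q)$, by convexity of $\mathcal W_1$. This proves (6.2). ∎
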